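\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\G{{\mathcal G}}
\def\bP{{\mathbf P}}
\def\bQ{{\mathbf Q}}
\DeclareMathOperator{\tr}{tr}

\title[Subadditivity of entropy and generic delocalization of bias]{Sharp subadditivity of relative entropy without independence, and the generic delocalization of bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The bias of the unadjusted Langevin algorithm is called delocalized when the error in a $k$-dimensional marginal is governed by $k$ instead of the ambient dimension $n$. This is known for Gaussian targets and for sparse or weak interactions, and it is false in general. We show that it is generic, in relative entropy, for every target with a log-Sobolev inequality and a Lipschitz gradient. It holds outside a small fraction of the coordinates, it holds up to a logarithm in most orthonormal bases, and it holds without exception under a transitive symmetry. No algorithm with a dimension-free number of gradient queries can eliminate the exceptional fraction.

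The positive results come from an extension of the Shearer and Brascamp--Lieb inequalities to such targets, which applies to any sampler. All marginal relative entropies of an arbitrary measure are dominated by one positive semidefinite matrix, whose trace is at most $K$ times the full relative entropy. On average, a proportion $p$ of the coordinates carries at most a proportion $Kp/(1-p+Kp)$ of the entropy. For strongly log-concave targets $K$ is the condition number, and both constants are optimal. The proof moves only part of each point along an optimal transport map.
\end{abstract}

\maketitle

\section{Introduction}

Let $\pi=e^{-V}$ be a probability density on $\R^n$. Langevin Monte Carlo (LMC) approximates $\pi$ by the chain
\[
X_{(j+1)h}=X_{jh}-h\nabla V(X_{jh})+\sqrt{2h}\,\xi_j,
\]
driven by independent standard Gaussian vectors $\xi_j$. Write $\rho_{jh}$ for the law of $X_{jh}$ and $\pi_h$ for the invariant law. Under a log-Sobolev inequality and a Lipschitz condition on $\nabla V$, Vempala and Wibisono \cite{VW} bounded the relative entropy $H(\pi_h\,|\,\pi)$ by $O(nh)$. Some growth in $n$ is unavoidable, already for product measures.

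Chen, Cheng, Niles-Weed and Weare \cite{CCNW} discovered that low-dimensional marginals can be far more accurate, and named this \emph{delocalization of bias}. Lacker and Zhou \cite{LZ} established it in the form
\begin{equation}\label{eq:deloc}
H(\pi_h^u\,|\,\pi^u)\le Ch|u|,\qquad u\subset[n],
\end{equation}
where the superscript denotes the marginal on the coordinates in $u$. Besides the hypotheses of \cite{VW}, they need transport inequalities for conditional measures, together with either weak interactions or an interaction graph of slow growth. Some extra hypothesis is necessary, because a rotated product measure violates \eqref{eq:deloc}; see \cite[Example 1.4]{CCNW}.

We ask how much of \eqref{eq:deloc} survives with no structural hypothesis at all. For the Wasserstein distance, a version averaged over $u$ follows from an elementary subadditivity inequality. It is remarked in \cite[Section 1.4]{LZ} that relative entropy is subadditive as well. This is classical when the reference measure is a product, but as a general inequality it fails for correlated Gaussians. We do not know of any earlier dimension-free substitute that covers all smooth strongly log-concave reference measures. This paper makes three contributions.
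\begin{enumerate}
\item We prove subadditivity of relative entropy, with the optimal constant, for every reference measure with a log-Sobolev inequality and a bounded Hessian. It holds for arbitrary families of subspaces, and so extends the geometric Brascamp--Lieb inequality beyond Gaussian measures.
\item We deduce that \eqref{eq:deloc} is generic under the hypotheses of \cite{VW} alone. It holds simultaneously for all subsets of all but a small fraction of the coordinates. For homogeneous systems it holds for all $u$, with no further condition on the range or strength of the interactions. The same deduction applies to any algorithm with a global entropy guarantee.
\item We show that the exceptional fraction cannot be removed by changing the algorithm.
\end{enumerate}

The method of \cite{LZ} follows all $2^n$ marginal entropies along the dynamics. Ours is static. To compare the $u$-marginals of $\mu$ and $\pi$, we take the Brenier map from $\pi$ to $\mu$, apply it to the coordinates in $u$, and leave the others where they are. The resulting measure has the same $u$-marginal as $\mu$, and its entropy is bounded by a quantity that is \emph{additive} in $u$.

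\subsection{Main results on subadditivity}

For a linear subspace $E\subset\R^n$, let $P_E$ be the orthogonal projection onto $E$, and let $\mu^E$ be the image of $\mu$ under $P_E$. Coordinate marginals correspond to $E=\R^u$. If $f=d\mu/d\pi$, we write $H(\mu\,|\,\pi)=\int\log f\,d\mu$ and $I(\mu\,|\,\pi)=\int|\nabla\log f|^2\,d\mu$. The quadratic Wasserstein distance is $W_2$. We use the following assumptions, in which $\alpha>0$.
\begin{enumerate}
\item[(S)] Smoothness: $V$ is $C^1$, and for some real numbers $a\le b$ and all $x,y\in\R^n$,
\[
\tfrac a2|y-x|^2\le V(y)-V(x)-\nabla V(x)\cdot(y-x)\le\tfrac b2|y-x|^2.
\]
\item[(T)] Talagrand inequality: $\frac\alpha2W_2^2(\mu,\pi)\le H(\mu\,|\,\pi)$ for all $\mu$.
\item[(LSI)] Log-Sobolev inequality: $2\alpha H(\mu\,|\,\pi)\le I(\mu\,|\,\pi)$ for all $\mu$.
\end{enumerate}
Assumption (S) says that $aI\le\nabla^2V\le bI$, where $a$ may be negative. It implies that $\nabla V$ is Lipschitz with constant $\beta:=\max(|a|,b)$. Recall that (LSI) implies (T) \cite{OV}, and that (LSI) and (S) force $\alpha\le\beta$ \cite[Section 2]{LZ}. Our bounds involve the constant
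\[
K:=1+\frac{b-a}{\alpha}\le1+\frac{2\beta}{\alpha}.
\]
In the strongly log-concave case $\alpha I\le\nabla^2V\le\beta I$, all three assumptions hold, and $K$ is exactly the condition number $\beta/\alpha$.

\begin{theorem}\label{th:matrix}
Assume (S) and (T). For every probability measure $\mu$ with $H(\mu\,|\,\pi)<\infty$, there is a positive semidefinite $n\times n$ matrix $M$ such that
\begin{equation}\label{eq:matrix}
H(\mu^E\,|\,\pi^E)\le\tr(P_EM)\quad\text{for every subspace }E\subset\R^n,
\end{equation}
and
\begin{equation}\label{eq:trace}
\tr M\le H(\mu\,|\,\pi)+\frac{b-a}2W_2^2(\mu,\pi)\le K\,H(\mu\,|\,\pi).
\end{equation}
\end{theorem}

We call $M$ an \emph{entropy matrix} for $\mu$. It charges a cost $M_{ii}$ to coordinate $i$, and $H(\mu^u\,|\,\pi^u)\le\sum_{i\in u}M_{ii}$ for all $u$ at once. More generally, for any subspaces $E_j$ and weights $c_j\ge0$,
\begin{equation}\label{eq:shearer}
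\sum_jc_jP_{E_j}\le I\quad\Longrightarrow\quad\sum_jc_jH(\mu^{E_j}\,|\,\pi^{E_j})\le K\,H(\mu\,|\,\pi).
\end{equation}
For the standard Gaussian we have $K=1$, and \eqref{eq:shearer} is the entropic form of the geometric Brascamp--Lieb inequality. For coordinate subspaces, (S) is needed only for the non-separable part of $V$; see Remark \ref{re:separable}.

The next theorem finds the exact constant for each proportion of observed directions.

\begin{theorem}\label{th:profile}
Assume (S) and (LSI). Let $E$ be a random subspace with $\E P_E=pI$. Then every $\mu$ with $H(\mu\,|\,\pi)<\infty$ satisfies
\begin{equation}\label{eq:profile}
\E\,H(\mu^E\,|\,\pi^E)\le\frac{Kp}{1-p+Kp}\,H(\mu\,|\,\pi).
\end{equation}
In particular, for $1\le k\le n$,
\begin{equation}\label{eq:han}
\binom nk^{-1}\sum_{|u|=k}H(\mu^u\,|\,\pi^u)\le\frac{Kk}{n+(K-1)k}\,H(\mu\,|\,\pi).
\end{equation}
For every $n$ and $K\ge1$, there are distinct Gaussian measures $\mu$ and $\pi$ for which \eqref{eq:han} is an equality for all $k$.
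\end{theorem}

Taking $k=1$ and $n\to\infty$ in the equality case shows that the factor $K$ in Theorem \ref{th:matrix} is optimal. Letting $K\to\infty$ and rescaling shows that neither smoothness nor the functional inequality suffices on its own. For a bivariate Gaussian with unit variances and correlation $r\ge0$, \eqref{eq:han} reads $H(\mu^{\{1\}}\,|\,\pi^{\{1\}})+H(\mu^{\{2\}}\,|\,\pi^{\{2\}})\le(1+r)H(\mu\,|\,\pi)$. This is the symmetric case of Nelson's hypercontractivity.

In the log-concave setting there is also an affine-invariant version of \eqref{eq:shearer}.

\begin{theorem}\label{th:BL}
Suppose $V$ is $C^2$ and $A_-\le\nabla^2V\le A_+$ for positive definite matrices $A_\pm$. Let $L_1,\dots,L_m$ be surjective linear maps $L_j:\R^n\to\R^{n_j}$, and let $c_j>0$ satisfy
\begin{equation}\label{eq:BLcond}
\sum_jc_jL_j^\top\big(L_jA_+^{-1}L_j^\top\big)^{-1}L_j\le A_-.
\end{equation}
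Then, for all measurable $f_j\ge0$,
\[
\int\prod_jf_j(L_jx)^{c_j}\,\pi(dx)\le\prod_j\Big(\int f_j(L_jx)\,\pi(dx)\Big)^{c_j}.
\]
\end{theorem}

When $A_-=A_+$, this is the Gaussian formulation of the Brascamp--Lieb inequality \cite{BL,CDP}, and \eqref{eq:BLcond} is then also necessary.

\subsection{Main results for Langevin Monte Carlo}

\begin{theorem}\label{th:LMC}
Assume (S) and (LSI), and let $0<h\le\alpha/4\beta^2$. Take either
\[
\mu=\pi_h,\quad\varepsilon=\frac{8K\beta^2}{\alpha}h,
\qquad\text{or}\qquad
\mu=\rho_{jh},\quad\varepsilon=KC_0e^{-\alpha jh}+\frac{8K\beta^2}{\alpha}h,
\]
where in the second case $H(\rho_0\,|\,\pi)\le C_0n$. Let $\delta\in(0,1)$.
\begin{enumerate}[(i)]
\item \emph{Most coordinates.} There is a set $G\subset[n]$ with $|G|\ge(1-\delta)n$ such that
\[
H(\mu^u\,|\,\pi^u)\le\frac\varepsilon\delta|u|,\qquad\forall u\subset G.
\]
There is also a subspace $F$ of dimension at least $(1-\delta)n$ such that $H(\mu^E\,|\,\pi^E)\le(\varepsilon/\delta)\dim E$ for every subspace $E\subset F$.
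\item \emph{Most bases.} In the coordinates of some orthonormal basis, $H(\mu^u\,|\,\pi^u)\le\varepsilon|u|$ for all $u\subset[n]$. In the coordinates of a Haar-distributed orthonormal basis, with probability at least $1-\delta$,
\[
H(\mu^u\,|\,\pi^u)\le4\varepsilon|u|\log\frac{2n}{\delta|u|},\qquad\forall\,\emptyset\ne u\subset[n].
\]
\item \emph{Symmetric targets.} Suppose $V$, and also $\rho_0$ in the second case, is invariant under a group $\G$ of coordinate permutations. Let $O_i$ be the orbit of $i$. Then
\[
H(\mu^u\,|\,\pi^u)\le\varepsilon\sum_{i\in u}\frac n{|O_i|},\qquad\forall u\subset[n].
\]
In particular, if $\G$ is transitive then $H(\mu^u\,|\,\pi^u)\le\varepsilon|u|$ for all $u$.
\end{enumerate}
\end{theorem}

Write $\kappa=\beta/\alpha$ and fix $\eta\in(0,1)$. By part (i), LMC achieves error $\eta|u|$ on every subset $u$ of some set of at least $(1-\delta)n$ coordinates after
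\[
O\Big(\frac{\kappa^3}{\delta\eta}\log\Big(2+\frac{\kappa C_0}{\delta\eta}\Big)\Big)
\]
steps, whatever the dimension. Part (ii) shows that the rotation in the counterexample of \cite{CCNW} is atypical, and that the same is true of bad rotations for every target in our class.

Part (iii) gives \eqref{eq:deloc} in full for models beyond the scope of \cite{LZ}. One example is
\[
V(x)=\sum_iU(x_i)+\sum_{i\sim l}\phi(x_i-x_l),\qquad\alpha\le U''\le L,\quad0\le\phi''\le L,\quad\phi\text{ even},
\]
on any vertex-transitive graph of degree $d$, including expanders. Here $\beta\le(1+2d)L$, and there is no condition on growth or on $L/\alpha$. By comparison, \cite[Theorem 1.2]{LZ} requires neighborhoods to grow at an exponential rate below $1+\kappa^{-2}$. Another example is a translation-invariant model on a discrete torus, satisfying (S) and (LSI), whose interactions are bounded in operator norm but not absolutely summable.

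The symmetry need only hold in distribution. Suppose $V$ is random, satisfies (S) and (LSI) with deterministic constants, and has a law invariant under a transitive group. Then the proof of (iii) gives $\E H(\pi_h^u\,|\,\pi^u)\le\varepsilon|u|$ for each $u$.

The proof of Theorem \ref{th:LMC} uses only the bound $KH(\mu\,|\,\pi)\le n\varepsilon$ and, in (iii), the invariance of $\mu$. Any global entropy bound, for LMC or for another approximation scheme, can therefore be substituted.

For LMC, the need for an exceptional set is visible in the counterexample of \cite{CCNW}. Our next result says that no better algorithm avoids it.

\begin{theorem}\label{th:lower}
There is a universal constant $C$ with the following property. Let $q\ge1$, $\delta_q=(q+1)^{-Cq}$ and $n\ge1/\delta_q$. Consider any randomized algorithm that evaluates a potential and its gradient at no more than $q$ adaptively chosen points, and then outputs a point of $\R^n$. There is a smooth $V$, minimized at $0$ and satisfying $\frac12I\le\nabla^2V\le\frac32I$, for which the output law $\mu$ and the target $\pi\propto e^{-V}$ satisfy
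\[
\#\big\{i\in[n]:\mathrm{TV}(\mu^{\{i\}},\pi^{\{i\}})\ge\tfrac14\big\}\ge\delta_qn.
\]
\end{theorem}

Finally, there is a version of Theorem \ref{th:matrix} for trajectories, which is relevant to observables such as time correlations. For a measure $\bQ$ on $C([0,T];\R^n)$, let $\bQ^E$ be the law of the projected path.

\begin{theorem}\label{th:path}
Assume (S), and set $\tau=\int_0^Te^{-at}\,dt$. Let $\bP$ be the law on $[0,T]$ of a solution of $dY_t=-\nabla V(Y_t)\,dt+\sqrt2\,dB_t$. Suppose $\bQ$ has the same initial law as $\bP$ and $H(\bQ\,|\,\bP)<\infty$. Then there is a positive semidefinite matrix $M$ such that
\[
H(\bQ^E\,|\,\bP^E)\le\tr(P_EM)\ \text{ for every subspace }E,
\qquad\tr M\le4(1+\beta\tau)^2H(\bQ\,|\,\bP).
\]
\end{theorem}

In the strongly log-concave case $\beta\tau\le\kappa$, uniformly in $T$. Conclusions (i)--(iii) then hold for whole LMC trajectories started from $\pi$, with $\varepsilon=8(1+\kappa)^2\beta^2hT$; see Remark \ref{re:pathLMC}.

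\subsection{Related literature and methods}

Since \cite{CCNW,LZ}, delocalization has been extended to Hamiltonian and underdamped samplers under analogous structural assumptions \cite{CCNW2}. Chen, Pedrotti and Whalley \cite{CPW} study the Wasserstein bias in the worst direction for Gaussian perturbations and ridge-separable models, and they also discuss typical directions. Cui, Liu and Tong \cite{CLT} compare marginals of graphical models by Stein's method, and Durmus and Eberle \cite{DE} treat averaged observables. Arnese and Lacker \cite{AL} study a different property of typical marginals, namely approximate independence. The Wasserstein analogue of Theorem \ref{th:matrix} is immediate: take $M=\E(X-Y)(X-Y)^\top$ for an optimal coupling. Unlike relative entropy, this does not control total variation.

Subadditivity of entropy is dual to the Brascamp--Lieb inequality \cite{CCE}. It is known for product and Gaussian references, for measures that factor along each subspace involved \cite{Cou24}, and for the sphere \cite{CLL}. Its discrete approximate form is the entropic independence of \cite{AJKPV}. Approximate Shearer inequalities for Gaussian free fields and spin systems appear in \cite{CS,CCP}.

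The closest result is due to Ascolani, Lavenant and Zanella \cite{ALZ}. For strongly log-concave $\pi$ they prove the case $k=n-1$ of \eqref{eq:han} with factor $1-1/(\kappa n)$. They in fact allow a smaller, coordinatewise condition number. Marginals inherit the Hessian bounds, so their inequality can be iterated down to size $k$. This gives the factor
\[
\prod_{l=k+1}^n\Big(1-\frac1{\kappa l}\Big)\asymp\Big(\frac kn\Big)^{1/\kappa}.
\]
Against a global error of order $n$, the resulting bound diverges for every $\kappa>1$. Delocalization needs the order $k/n$ supplied by \eqref{eq:han}.

We borrow from \cite{ALZ} the idea of moving only some coordinates along a transport map. They use the Knothe--Rosenblatt map. The symmetric Jacobian of the Brenier map lets us treat all subspaces at once, and its optimality lets us replace convexity by (T). Transport proofs of the classical Brascamp--Lieb inequality are due to Barthe \cite{Bar} and, in entropic form, Courtade \cite{Cou19}. Expanding the entropy along the Brenier map follows McCann \cite{McC} and Cordero-Erausquin \cite{CE}. Lemma \ref{le:flow} is the argument of Otto and Villani \cite{OV}, stopped at an intermediate time.

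Query lower bounds of order $\log n$ are known for sampling the full distribution \cite{CDLLN,OAI}. Theorem \ref{th:lower} concerns the easier task of getting one-dimensional marginals right. Its proof combines the rotated product of \cite{CCNW} with the standard parity argument from query complexity.

\subsection{Generic versus universal delocalization}

Theorems \ref{th:LMC}(i) and \ref{th:lower} together identify what is possible for general targets at dimension-free cost. The fraction of inaccurate coordinates can be made arbitrarily small, and it cannot be made to vanish as $n\to\infty$. We do not determine the optimal relation between this fraction and the number of queries. Our results also do not contain those of \cite{LZ}, which control every coordinate of an inhomogeneous sparse model.

The entropy matrix connects the two notions of delocalization contrasted in \cite[Section 1.5]{LZ}. Suppose the vectors $e$ of an orthonormal eigenbasis of $M$ are delocalized in the sense of random matrix theory, meaning $|e_u|^2\le r$ whenever $|u|=k$. Then \eqref{eq:matrix} gives $\max_{|u|=k}H(\mu^u\,|\,\pi^u)\le Kr\,H(\mu\,|\,\pi)$.

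\subsection{Organization of the rest of the paper}

Section \ref{se:first} contains the basic transport estimate. Section \ref{se:sub} derives Theorems \ref{th:matrix}, \ref{th:profile} and \ref{th:BL} from it. Sections \ref{se:LMC}, \ref{se:lower} and \ref{se:path} prove Theorems \ref{th:LMC}, \ref{th:lower} and \ref{th:path}, in that order.

\section{First steps of the proof}\label{se:first}

In this section $V$ may be any finite Borel function for which $\pi=e^{-V}$ is a probability density. We identify absolutely continuous measures with their densities.

Let $\nu$ be an absolutely continuous probability measure. Call a convex function $\varphi:\R^n\to\R\cup\{\infty\}$ \emph{admissible for $\nu$} if, for $\nu$-a.e.\ $x$, it is finite near $x$ and has a positive definite Hessian $J(x)$ at $x$ in the sense of Alexandrov. At such a point, any selection of the subgradient of $\varphi$ is differentiable, with derivative $J(x)$. We use two standard facts.
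\begin{enumerate}
\item[(F1)] If $\nu$ and $\mu$ are absolutely continuous with finite second moments, then there is $\varphi$, admissible for $\nu$, such that $\nabla\varphi$ pushes $\nu$ to $\mu$ and $\int|\nabla\varphi(x)-x|^2\,\nu(dx)=W_2^2(\mu,\nu)$. This is Brenier's theorem together with McCann's almost-everywhere Monge--Amp\`ere equation, which gives $\det J>0$; see \cite{McC} or \cite[Theorems 2.12 and 4.8]{Vil}.
\item[(F2)] Suppose a Borel map $S$ is injective on a Borel set of full $\nu$-measure, and is differentiable with $\det DS\ne0$ at each point of this set. Then $S_\#\nu$ is absolutely continuous, and its density at $S(x)$ equals $\nu(x)/|\det DS(x)|$ for $\nu$-a.e.\ $x$ \cite[Lemma 5.5.3]{AGS}.
\end{enumerate}

\begin{lemma}\label{le:det}
Let $J$ be symmetric and positive definite, and let $J_E$ denote $P_EJP_E$ viewed as an operator on $E$. Then $\log\det J_E\ge\tr(P_E\log J)$.
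\end{lemma}

\begin{proof}
Let $(e_i)$ be an orthonormal basis of $E$ that diagonalizes $J_E$. By the spectral theorem and Jensen's inequality,
\[
\log\det J_E=\sum_i\log(e_i^\top Je_i)\ge\sum_ie_i^\top(\log J)e_i.\qedhere
\]
\end{proof}

\begin{proposition}\label{pr:partial}
Let $\varphi$ be admissible for $\nu$. Put $\mu=(\nabla\varphi)_\#\nu$ and $v(x)=\nabla\varphi(x)-x$. For each subspace $E$, define
\[
g_E(x):=\log\frac{d\nu}{d\pi}(x)+V\big(x+P_Ev(x)\big)-V(x)-\tr\big(P_E\log J(x)\big).
\]
Then the negative part of $g_E$ satisfies $\int g_E^-\,d\nu\le1/e$, and
\[
H(\mu^E\,|\,\pi^E)\le\int g_E\,d\nu,
\]
with equality when $E=\R^n$.
\end{proposition}

\begin{proof}
Define the partial transport
\[
S(x)=x+P_Ev(x)=P_E\nabla\varphi(x)+P_{E^\perp}x,\qquad\sigma=S_\#\nu.
\]
Since $P_ES=P_E\nabla\varphi$, we have $\sigma^E=\mu^E$. The data processing inequality gives
\begin{equation}\label{eq:DPI}
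H(\mu^E\,|\,\pi^E)\le H(\sigma\,|\,\pi).
\end{equation}

Let $\Omega$ be a Borel set of full $\nu$-measure on which $J$ exists and is positive definite. We claim that $S$ is injective on $\Omega$. If $S(x)=S(x')$, then $z=x'-x$ lies in $E$, while $\nabla\varphi(x')-\nabla\varphi(x)$ is orthogonal to $E$. The convex function $t\mapsto\varphi(x+tz)$ thus has the same derivative at $0$ and at $1$, so it is affine on $[0,1]$. Hence $z^\top J(x)z=0$, and $z=0$.

On $\Omega$ we have $DS=P_EJ+P_{E^\perp}$. This matrix is block triangular with respect to $E\oplus E^\perp$, with diagonal blocks $J_E$ and the identity. So $\det DS=\det J_E>0$. By (F2), $f=d\sigma/d\pi$ exists, and for $\nu$-a.e.\ $x$,
\[
\log f(S(x))=\log\frac{d\nu}{d\pi}(x)+V(S(x))-V(x)-\log\det J_E(x)\le g_E(x).
\]
The last step is Lemma \ref{le:det}. It follows that
\[
\int g_E^-\,d\nu\le\int(f\log f)^-\,d\pi\le\frac1e,\qquad
H(\sigma\,|\,\pi)=\int\log f(S(x))\,\nu(dx)\le\int g_E\,d\nu.
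\]
Combine this with \eqref{eq:DPI}. When $E=\R^n$, both \eqref{eq:DPI} and Lemma \ref{le:det} are equalities.
\end{proof}

\section{Proof of the subadditivity inequalities}\label{se:sub}

Applying (T) to the normalized restriction of $\pi$ to a ball shows that $\pi$ has a finite second moment. By (T) again, so does every measure of finite relative entropy. Thus (F1) applies to any two such measures.

\subsection{The entropy matrix, Theorem \ref{th:matrix}}\label{se:matrix}

Apply Proposition \ref{pr:partial} with $\nu=\pi$ and the Brenier map from $\pi$ to $\mu$. Define the symmetric matrix field
\[
\mathsf m:=\tfrac12\big(\nabla V\,v^\top+v\,\nabla V^\top\big)+\tfrac b2\,vv^\top-\log J.
\]
The upper bound in (S) gives, for every $E$,
\begin{equation}\label{eq:upper}
g_E\le\nabla V\cdot P_Ev+\tfrac b2|P_Ev|^2-\tr(P_E\log J)=\tr(P_E\mathsf m).
\end{equation}
The lower bound in (S) gives
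\begin{equation}\label{eq:lowerpt}
\tr\mathsf m=\nabla V\cdot v+\tfrac b2|v|^2-\tr\log J\le g_{\R^n}+\tfrac{b-a}2|v|^2.
\end{equation}

We check that $\mathsf m$ is $\pi$-integrable. Fix any orthonormal basis $(e_i)$. By \eqref{eq:upper} with $E=\R e_i$, each function $e_i^\top\mathsf me_i$ has an integrable negative part. By \eqref{eq:lowerpt}, their sum is bounded above by an integrable function. Hence each of them is integrable. The basis was arbitrary, so polarization shows that every entry of $\mathsf m$ is integrable.

Set $M=\int\mathsf m\,d\pi$. Integrating \eqref{eq:upper} proves \eqref{eq:matrix}. Applying \eqref{eq:matrix} to lines shows that $M$ is positive semidefinite. Integrating \eqref{eq:lowerpt} proves the first inequality in \eqref{eq:trace}, and (T) gives the second. \hfill\qedsymbol

\begin{remark}\label{re:separable}
Suppose $\pi$ satisfies (T) and $V(x)=W(x)+\sum_iU_i(x_i)$, where $W$ satisfies (S) and the $U_i$ are arbitrary finite Borel functions. Put
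\[
\mathsf m_i:=v_i\,\partial_iW+\tfrac b2v_i^2+U_i(x_i+v_i)-U_i(x_i)-(\log J)_{ii}.
\]
Then $g_{\R^u}\le\sum_{i\in u}\mathsf m_i$ and $\sum_i\mathsf m_i\le g_{\R^n}+\frac{b-a}2|v|^2$. The argument above proves Theorem \ref{th:matrix} for coordinate subspaces, with $M=\mathrm{diag}(\int\mathsf m_i\,d\pi)$. This covers quartic single-site potentials, for example. When $W=0$ it gives Shearer's inequality with constant $1$.
\end{remark}

\subsection{The exact constant, Theorem \ref{th:profile}}

Theorem \ref{th:matrix} already gives \eqref{eq:profile} with the factor $Kp$. To improve it, we start the partial transport from a measure between $\pi$ and $\mu$.

\begin{lemma}\label{le:flow}
Assume (S) and (LSI). If $H(\mu\,|\,\pi)<\infty$ and $s\in[0,1]$, then there is a probability measure $\nu$ with
\[
H(\nu\,|\,\pi)=s^2H(\mu\,|\,\pi),\qquad\tfrac\alpha2W_2^2(\mu,\nu)\le(1-s)^2H(\mu\,|\,\pi).
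\]
\end{lemma}

\begin{proof}
If $s=0$ or $\mu=\pi$, take $\nu=\pi$ and use (T). Otherwise, let $\mu_t$ be the law at time $t$ of the Langevin diffusion started from $\mu$. Write $H_t=H(\mu_t\,|\,\pi)$ and $I_t=I(\mu_t\,|\,\pi)$. Since $V$ is semiconvex, $(\mu_t)$ is the Wasserstein gradient flow of the entropy, and \cite[Chapter 11]{AGS}
\[
H_t=H_0-\int_0^tI_r\,dr,\qquad W_2(\mu,\mu_t)\le\int_0^t\sqrt{I_r}\,dr.
\]
By (LSI), $H_t\to0$, so $H_t=s^2H_0$ for some $t$. For a.e.\ $r\le t$, (LSI) also gives
\[
\sqrt{I_r}\le\frac{I_r}{\sqrt{2\alpha H_r}}=-\sqrt{\frac2\alpha}\,\frac d{dr}\sqrt{H_r}.
\]
Integrate over $[0,t]$ and take $\nu=\mu_t$.
\end{proof}

Let $\nu$ be as in the lemma, with $s$ to be chosen. Apply Proposition \ref{pr:partial} to the Brenier map from $\nu$ to $\mu$. Since $P_E^2=P_E$ and $\E P_E=pI$, we have $\E(P_E-pI)^2=p(1-p)I$. Expanding $V$ around $x+pv$, and using first the upper and then the lower bound in (S), we find
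\begin{align*}
\E V(x+P_Ev)&\le V(x+pv)+\tfrac b2p(1-p)|v|^2\\
&\le(1-p)V(x)+pV(x+v)+\tfrac{b-a}2p(1-p)|v|^2.
\end{align*}
Therefore
\[
\E g_E\le(1-p)\log\frac{d\nu}{d\pi}+p\,g_{\R^n}+\tfrac{b-a}2p(1-p)|v|^2.
\]
Now integrate against $\nu$. Fubini's theorem applies because $\int g_E^-\,d\nu\le1/e$ for all $E$. With $\lambda:=p(K-1)=p(b-a)/\alpha$, we obtain
\begin{align*}
\E H(\mu^E\,|\,\pi^E)&\le pH(\mu\,|\,\pi)+(1-p)\Big(H(\nu\,|\,\pi)+\frac{\lambda\alpha}2W_2^2(\mu,\nu)\Big)\\
&\le\Big(p+(1-p)\big(s^2+\lambda(1-s)^2\big)\Big)H(\mu\,|\,\pi).
\end{align*}
For $s=\lambda/(1+\lambda)$, the factor on the right is
\[
p+(1-p)\frac\lambda{1+\lambda}=\frac{p+\lambda}{1+\lambda}=\frac{Kp}{1-p+Kp}.
\]
This proves \eqref{eq:profile}. A uniformly random set of $k$ coordinates has $p=k/n$, which gives \eqref{eq:han}.

For the equality case, let $\theta=n^{-1/2}(1,\dots,1)$ and $\Sigma=I+(K-1)\theta\theta^\top$. Take $\pi=N(0,\Sigma)$ and $\mu=N(\theta,\Sigma)$. The assumptions hold with $a=\alpha=1/K$ and $b=1$, and then $1+(b-a)/\alpha=K$. If $|u|=k$, then $|\theta_u|^2=k/n$, so
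\[
H(\mu^u\,|\,\pi^u)=\tfrac12\theta_u^\top\big(I+(K-1)\theta_u\theta_u^\top\big)^{-1}\theta_u=\frac12\cdot\frac k{n+(K-1)k}.
\]
Since $H(\mu\,|\,\pi)=1/(2K)$, equality holds in \eqref{eq:han}. \hfill\qedsymbol

\subsection{The Brascamp--Lieb inequality, Theorem \ref{th:BL}}

After the change of variables $x\mapsto A_+^{1/2}x$, we may assume $A_+=I$. With $E_j=(\ker L_j)^\perp$, condition \eqref{eq:BLcond} becomes
\begin{equation}\label{eq:BLred}
\sum_jc_jP_{E_j}\le A_-\le I.
\end{equation}
Let $H(\mu\,|\,\pi)<\infty$, and construct $M$ as in Section \ref{se:matrix} with $b=1$. Write $M=R+\frac12\Gamma$, where $\Gamma=\int vv^\top d\pi$. The lower Hessian bound gives
\begin{equation}\label{eq:Rtrace}
\tr R+\tfrac12\tr(A_-\Gamma)\le\int g_{\R^n}\,d\pi=H(\mu\,|\,\pi).
\end{equation}

We claim that $R$ is positive semidefinite. For $t\in(0,1)$, the function $(1-t)|x|^2/2+t\varphi$ is admissible for $\pi$. Its displacement is $tv$, and its Hessian $J_t=(1-t)I+tJ$ satisfies $\log J_t\ge t\log J$. Apply Proposition \ref{pr:partial} and \eqref{eq:upper} to this function, with $E$ spanned by a unit vector $e$. Since entropy is nonnegative, we get $0\le t\,e^\top Re+\frac{t^2}2e^\top\Gamma e$. Divide by $t$ and let $t\to0$ to prove the claim.

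Combining the claim with \eqref{eq:matrix}, \eqref{eq:BLred} and \eqref{eq:Rtrace} yields
\[
\sum_jc_jH(\mu^{E_j}\,|\,\pi^{E_j})\le\tr R+\tfrac12\tr(A_-\Gamma)\le H(\mu\,|\,\pi).
\]
We finish by the duality argument of \cite{CCE}. By truncation, we may assume each $f_j$ is bounded and bounded away from zero. Set $F_j=f_j\circ L_j$, which is a function of $P_{E_j}x$. Take $d\mu=Z^{-1}\prod_jF_j^{c_j}\,d\pi$, where $Z$ is the normalizing constant. Then
\begin{align*}
\log Z=\sum_jc_j\int\log F_j\,d\mu-H(\mu\,|\,\pi)
&\le\sum_jc_j\Big(\int\log F_j\,d\mu-H(\mu^{E_j}\,|\,\pi^{E_j})\Big)\\
&\le\sum_jc_j\log\int F_j\,d\pi,
\end{align*}
where the last step is the Gibbs variational principle. \hfill\qedsymbol

\section{Proof of generic delocalization, Theorem \ref{th:LMC}}\label{se:LMC}

For $h\le\alpha/4\beta^2$, \cite[Theorem 1]{VW} states that
\begin{equation}\label{eq:VW}
H(\rho_{jh}\,|\,\pi)\le e^{-\alpha jh}H(\rho_0\,|\,\pi)+\frac{8\beta^2}\alpha nh.
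\end{equation}
When $\rho_0=\pi$, the Ces\`aro averages of $(\rho_{jh})_j$ have entropy at most $8\beta^2nh/\alpha$, so they are tight. Any limit point is invariant by the Feller property, and it obeys the same bound by lower semicontinuity. The invariant law is unique because the transition density is positive. Thus $KH(\mu\,|\,\pi)\le n\varepsilon$ in both cases of the theorem, and Theorem \ref{th:matrix} provides an entropy matrix with $\tr M\le n\varepsilon$.

\subsection{Most coordinates}

At most $\delta n$ diagonal entries of $M$ exceed $\varepsilon/\delta$. Let $G$ index the others, and apply \eqref{eq:matrix}. Likewise, at most $\delta n$ eigenvalues of $M$ exceed $\varepsilon/\delta$. Let $F$ be spanned by the eigenvectors belonging to the others.

\subsection{Most bases}

By the intermediate value theorem, some unit vector $e_1$ satisfies $e_1^\top Me_1=\tr M/n$. The compression of $M$ to $e_1^\perp$ has the same average eigenvalue. By induction there is an orthonormal basis in which every diagonal entry of $M$ equals $\tr M/n\le\varepsilon$. This proves the first claim of (ii).

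Next, let $\theta$ be uniform on the unit sphere. For a unit vector $e$, the even moments of $\sqrt n\,\theta\cdot e$ are at most those of a standard Gaussian, so $\E\exp(n(\theta\cdot e)^2/4)\le\sqrt2$. Since $\tr M\le n\varepsilon$, the quantity $\theta^\top M\theta/\varepsilon$ is at most a convex combination of terms $n(\theta\cdot e)^2$, with $e$ running over an eigenbasis of $M$. Convexity of the exponential gives $\E\exp(\theta^\top M\theta/4\varepsilon)\le\sqrt2$.

For a Haar-distributed basis $(\theta_i)$, put $w_i=\theta_i^\top M\theta_i$. By Markov's inequality, $\sum_ie^{w_i/4\varepsilon}\le2n/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality shows that every nonempty $u$ satisfies
\[
\frac1{|u|}\sum_{i\in u}\frac{w_i}{4\varepsilon}\le\log\Big(\frac1{|u|}\sum_{i\in u}e^{w_i/4\varepsilon}\Big)\le\log\frac{2n}{\delta|u|}.
\]
Now apply \eqref{eq:matrix} to the span of $(\theta_i)_{i\in u}$.

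\subsection{Symmetric targets}

For any permutation group $\G$ and any $u\subset[n]$, \eqref{eq:matrix} gives
\begin{equation}\label{eq:orbit}
\frac1{|\G|}\sum_{g\in\G}H(\mu^{g(u)}\,|\,\pi^{g(u)})\le\sum_{i\in u}\frac1{|O_i|}\sum_{l\in O_i}M_{ll}\le\varepsilon\sum_{i\in u}\frac n{|O_i|}.
\end{equation}
If $V$ is $\G$-invariant, then the LMC kernel commutes with $\G$. Hence $\pi_h$ is $\G$-invariant by uniqueness, and $\rho_{jh}$ is $\G$-invariant whenever $\rho_0$ is. All terms on the left of \eqref{eq:orbit} are then equal, which proves (iii). If $V$ is random with a $\G$-invariant law and $\mu=\pi_h$, these terms have equal expectations, which proves the assertion made after the theorem. \hfill\qedsymbol

\section{Proof of Theorem \ref{th:lower} via parity}\label{se:lower}

\subsection{A one-dimensional family}

Let $m=q+1$. Fix a nonzero $\psi\in C_c^\infty((0,1))$ with $0\le\psi\le1$ and $|\psi''|\le1/2$. The functions $\psi_j(x)=m^{-2}\psi(m(x-1)-j+1)$, for $j\in[m]$, have disjoint supports in $(1,2)$. For $s\in\{0,1\}^m$, put
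\[
U_s(x)=\frac{x^2}2+\sum_{j=1}^ms_j\psi_j(x).
\]
Then $1/2\le U_s''\le3/2$ and $U_s'(0)=0$. Let $\nu_s\propto e^{-U_s}$. Integration by parts gives $\int xU_s'\,d\nu_s=1$, and so $\int x^2\,d\nu_s\le2$.

Let $\gamma$ be the standard Gaussian measure, and define
\[
z_j=\int(1-e^{-\psi_j})\,d\gamma,\qquad y_j=\int x(1-e^{-\psi_j})\,d\gamma.
\]
We have $\sum_jz_j<1$ and $y_j\ge z_j\ge cm^{-3}$ for a universal $c>0$. Because the supports are disjoint, the mean of $\nu_s$ is $-F(s)$, where
\[
F(s)=\frac{\sum_js_jy_j}{1-\sum_js_jz_j}=\sum_{l\ge0}\Big(\sum_js_jy_j\Big)\Big(\sum_js_jz_j\Big)^l.
\]
This is a power series in $s$ with nonnegative coefficients. Write $|s|=\sum_js_j$. Summing a monomial against $(-1)^{m-|s|}$ over $\{0,1\}^m$ gives $1$ if the monomial contains every variable, and $0$ otherwise. Hence
\[
\sum_s(-1)^{m-|s|}F(s)\ge y_1z_2\cdots z_m\ge(cm^{-3})^m.
\]
The averages of $F$ over strings of even and of odd parity therefore differ by at least $\Delta:=2^{1-m}(cm^{-3})^m$.

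\subsection{The hard instances}

Set $\ell=\lceil144/\Delta^2\rceil$, and choose the universal constant $C$ so that $8\ell\le(q+1)^{Cq}$ for all $q\ge1$. Given a parity $\omega\in\{0,1\}$, draw $s^1,\dots,s^n$ independently and uniformly among strings of that parity. Let
\[
\widetilde V(x)=\sum_{i=1}^nU_{s^i}(x_i).
\]
Choose $r=\lfloor n/\ell\rfloor$ disjoint blocks of $\ell$ coordinates. Fix an orthonormal basis whose first $r$ vectors are the normalized indicators of these blocks, and let $V$ be $\widetilde V$ expressed in this basis.

The answer to a query is determined by at most one bit of each string, at a position determined by the query point. Suppose the oracle reveals these bits, which only gives the algorithm more information. After $q$ queries, at most $m-1$ bits of each string have been revealed. Any $m-1$ bits of a string are independent and uniform under either parity. So, given the internal randomness of the algorithm, a possible transcript revealing $N$ distinct bits has probability $2^{-N}$ under either parity. Consequently the output law $\mu$, averaged over the strings, does not depend on $\omega$.

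Now fix $i\le r$, and consider $\pi^{\{i\}}$ averaged over the strings. This is the law of $\ell^{-1/2}$ times a sum of $\ell$ i.i.d.\ variables, and its variance is at most $2$. Its means under the two parities differ by at least $\sqrt\ell\,\Delta\ge12$. By Chebyshev's inequality, the open interval of radius $6$ around the first mean has probability at least $17/18$ under the first parity and at most $1/18$ under the second. Writing $\E_\omega$ for the average over strings of parity $\omega$, we conclude that
\[
\E_0\mathrm{TV}(\mu^{\{i\}},\pi^{\{i\}})+\E_1\mathrm{TV}(\mu^{\{i\}},\pi^{\{i\}})\ge\frac89.
\]
Some choice of strings therefore has $r^{-1}\sum_{i\le r}\mathrm{TV}(\mu^{\{i\}},\pi^{\{i\}})\ge4/9$. Total variation is at most $1$, so at least $7r/27\ge r/4$ of these terms are at least $1/4$. Finally, $r/4\ge n/(8\ell)\ge\delta_qn$. \hfill\qedsymbol

\section{Proof of Theorem \ref{th:path} via coupling}\label{se:path}

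We use the following two consequences of Girsanov's theorem, which go back to F\"ollmer; see \cite{Leo,Leh}.
\begin{enumerate}
\item[(G1)] Under $\bQ$, the canonical process solves $dX_t=(-\nabla V(X_t)+w_t)\,dt+\sqrt2\,dB_t$, for a Brownian motion $B$ and a progressively measurable $w$ with $\frac14\E\int_0^T|w_t|^2\,dt=H(\bQ\,|\,\bP)$.
\item[(G2)] Suppose that, on some filtered space, $dZ_t=(-\nabla V(Z_t)+r_t)\,dt+\sqrt2\,dB_t$, where $r$ is progressively measurable and $Z_0$ has the initial law of $\bP$. Then $H(\mathrm{Law}(Z)\,|\,\bP)\le\frac14\E\int_0^T|r_t|^2\,dt$.
\end{enumerate}

Take $X$ and $B$ from (G1). Let $Y$ be the Langevin diffusion driven by $B$ with $Y_0=X_0$. The difference $D=X-Y$ is absolutely continuous, with $\dot D=w-\nabla V(X)+\nabla V(Y)$. The lower bound in (S) gives $|D_t|\le\int_0^te^{-a(t-s)}|w_s|\,ds$. By Young's convolution inequality, the norms in $L^2[0,T]$ satisfy
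\begin{equation}\label{eq:D}
\|D\|\le\tau\|w\|,\qquad\|\dot D\|\le(1+\beta\tau)\|w\|.
\end{equation}

The partial transport is now $Z=Y+P_ED$. It satisfies $P_EZ=P_EX$, and it solves the equation in (G2) with
\[
r=P_E\dot D+\nabla V(Z)-\nabla V(Y),\qquad|r|\le|P_E\dot D|+\beta|P_ED|.
\]
Data processing and (G2) give $H(\bQ^E\,|\,\bP^E)\le\tr(P_EM)$, where
\[
M=\frac12\,\E\int_0^T\big(\dot D_t\dot D_t^\top+\beta^2D_tD_t^\top\big)\,dt.
\]
By \eqref{eq:D} and (G1), $\tr M\le(1+\beta\tau)^2\,\E\|w\|^2=4(1+\beta\tau)^2H(\bQ\,|\,\bP)$. \hfill\qedsymbol

\begin{remark}\label{re:pathLMC}
Assume also (LSI) and $h\le\alpha/4\beta^2$. Let $\bQ$ be the law of the interpolated chain $dX_t=-\nabla V(X_{t_-})\,dt+\sqrt2\,dB_t$, where $t_-=h\lfloor t/h\rfloor$ and $X_0\sim\pi$. By \eqref{eq:VW}, $H(\rho_{jh}\,|\,\pi)\le2n$ for all $j$. Together with (T) and $\int|\nabla V|^2\,d\pi\le\beta n$, this gives $\E|\nabla V(X_{t_-})|^2\le2\beta n+8\beta^2n/\alpha$. Hence $\E|X_t-X_{t_-}|^2\le\frac92nh$, and (G2) yields $H(\bQ\,|\,\bP)\le2\beta^2nhT$. The arguments of Section \ref{se:LMC} therefore apply to trajectories, with $\varepsilon=8(1+\beta\tau)^2\beta^2hT$. In this setting the exceptional directions are explicit: they are the leading eigenvectors of a second-moment matrix of the synchronous coupling.
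\end{remark}

\end{document}
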